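# CAPS: Convex-Average Protected Shrinkage and the Exact Price of Partial Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-rater calibration of reward models shrinks individual fits toward a population distribution that must be learned from the same ratings. We determine the worst-case cost of this learning exactly. In any Gaussian linear mixed model with $p$ mean parameters, $k$ variance parameters and noise variance $\sigma^2$, a flat-prior rule has total risk at most $\mathbf{(p+2k)\,\sigma^2}$ above that of an oracle that knows the population. The bound holds for every design, sample size and parameter value, without sample splitting. For a further $\mathbf{2\sigma^2}$ **per group**, the rule guarantees that each of $g$ possibly overlapping groups of raters has risk no larger than under its own least-squares fits, whatever the true calibrations are. None of the three constants can be improved. Moment, maximum-likelihood and REML plug-in rules admit no such bound. We also bound the held-out log-loss and treat unknown $\sigma$.

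## 1 Introduction and Related Work

Annotators use rating scales differently, so one map from reward-model scores to ratings serves them poorly. Raj (2026) fits a slope and an offset for each rater and shrinks both by empirical Bayes. That estimator, PEBS, lowers held-out RMSE on the PRISM corpus by 8.58%.

Two questions remain. The first is what it costs to learn the population from the raters being calibrated. The PEBS oracle inequality covers slopes only. It assumes a known population mean and an independent second panel of raters, and its constant grows with the noise of the sparsest rater. The second question is who pays for the gain. On PRISM, 28.1% of raters do worse than under a pooled calibrator, and Raj warns that shrinkage may harm minorities whose calibrations are atypical.

Both questions are classical for mixed models. In balanced designs the first has a clean answer. The James–Stein (1961) rule loses at most $2\sigma^2$ to the oracle (Efron & Morris, 1973), and its version for $d$-vectors loses at most $d(d+1)\sigma^2$ (Efron & Morris, 1972a). For unbalanced designs the standard tools are asymptotic expansions under regularity conditions (Kackar & Harville, 1984; Prasad & Rao, 1990; Das et al., 2004) and asymptotic optimality theorems (Xie et al., 2012).

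**Finite-sample guarantees for shrinkage.** Bellec & Yang (2020) bound the cost of tuning one family of ordered smoothers by an unspecified multiple of $\sigma^2$, even for fixed effects. This covers one variance component; several components generally give unordered families. Morris & Lysy (2012) advocate a flat prior on the population variance when sampling variances are unequal, and evaluate it numerically. Hartigan (2004) shows that a uniform prior on a convex set of normal means improves on the raw observation throughout that set. His theorem is the case of ours with no random effects.

Protection against atypical effects has a separate literature. Efron & Morris (1972b) limit how far an individual estimate may move. Stein (1981) shows that superharmonic marginal densities give minimax estimators. Under unequal variances, Berger (1982) and Tan (2015) construct estimators that are minimax for one loss and close to a Bayes rule; Tan's guarantee covers a one-parameter scale class of priors. Brown (1975) and Matsuda & Strawderman (2022) study improvement under several losses at once. We know of no earlier sharp finite-sample oracle inequality for general mixed models, with or without such protection.

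**Contributions.** First, Theorem 1 gives one estimator that is within $(p+2k+2g)\sigma^2$ of the oracle in every design and is exactly minimax for $g$ prescribed quadratic losses. Second, Theorem 2 shows that $p+2k+2g$ is the best possible constant for every $p$, $k$ and $g$. Theorems 3 and 4 cover held-out log-loss and an unknown noise level. Finally, Proposition 1 shows that the usual plug-in rules can lose an amount proportional to the number of raters.

## 2 Method

### 2.1 Partial-pooling estimator

We observe
$$
y=\mu+\sigma\xi\in\mathbb R^n,\qquad \xi\sim N(0,I),\qquad \mu\sim N(m,K),
\tag{1}
$$
with $\mu$ and $\xi$ independent. The noise level $\sigma>0$ is known until §3.4. The mean $m$ lies in a nonempty convex set $\mathcal M$ of dimension $p$. The covariance $K$ lies in a nonempty convex set $\mathcal K$ of positive semidefinite matrices, of dimension $k$. Dimension always means that of the affine hull.

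Every Gaussian mixed model whose random-effect covariance is linear in $k$ parameters has this form, whether the effects are nested, crossed or correlated. Known unequal noise variances are removed by whitening.

For $\theta=(m,K)$, write $\Sigma_\theta=\sigma^2I+K$ and let $p_\theta$ be the density of $y$. The oracle is the best linear predictor
$$
\mu^*_\theta(y)=\mathbb E_\theta[\mu\mid y]=y-\sigma^2\Sigma_\theta^{-1}(y-m).
$$
Put $R_\theta(\hat\mu)=\mathbb E_\theta\|\hat\mu-\mu\|^2$. Since the oracle is a conditional mean,
$$
R_\theta(\hat\mu)-R_\theta(\mu_\theta^*)=\mathbb E_\theta\|\hat\mu-\mu^*_\theta\|^2 .
\tag{2}
$$
We call this the *excess risk*. The same identity holds for every quadratic loss $\|x\|_Q^2=x^\top Qx$.

Let $\mathcal Q\ni0$ be a convex cone of positive semidefinite matrices, of dimension $g$. Typically it is generated by one loss matrix per group of raters. Write $\mathbb E_\mu$ for expectation over the noise with $\mu$ fixed. An estimator *protects* $\mathcal Q$ if
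$$
\mathbb E_\mu\|\hat\mu-\mu\|_Q^2\le\sigma^2\operatorname{tr}Q
\qquad\text{for all }\mu\in\mathbb R^n,\ Q\in\mathcal Q .
$$
The right side is the risk of the unpooled estimate $y$. Protection involves no assumption about the population.

> **Algorithm 1 (CAPS).** Input: $y,\sigma,\mathcal M,\mathcal K,\mathcal Q$.
>
> 1. Treat each protected loss as an extra variance component: set $\Theta=\mathcal M\times(\mathcal K+\mathcal Q)$.
> 2. For $\theta=(m,K)\in\Theta$ put $|\theta|=\|m\|+\operatorname{tr}K$. Let $\pi_\varepsilon$ be the probability measure on $\Theta$ with density proportional to $e^{-\varepsilon|\theta|}$, relative to Lebesgue measure on the affine hull.
> 3. With $f_\varepsilon=\int p_\theta\,\pi_\varepsilon(d\theta)$, average the oracles:
> $$\hat\mu_\varepsilon(y)=\frac{\int\mu^*_\theta(y)\,p_\theta(y)\,\pi_\varepsilon(d\theta)}{f_\varepsilon(y)}=y+\sigma^2\nabla\log f_\varepsilon(y).$$
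> 4. Return a limit $\hat\mu$ of $\hat\mu_\varepsilon$ as $\varepsilon\downarrow0$.

If $\int_\Theta p_\theta(y)\,d\theta<\infty$ for all $y$, then $\hat\mu$ is simply the posterior mean under the flat prior on $\Theta$. We call this the *proper case*. In general the limit is taken along a sequence, weakly in $L^2$ on every ball. Appendix A shows that such a limit exists, and any choice will do. Throughout,
$$
\kappa=p+2\dim(\mathcal K+\mathcal Q)\le p+2k+2g .
$$

### 2.2 Per-rater calibration model

Rater $j\in\{1,\dots,J\}$ gives $n_j$ ratings $s_{ji}=\alpha_jr_{ji}+\beta_j+\sigma\xi_{ji}$, where the reward scores $r_{ji}$ are fixed. The calibrators $b_j=(\alpha_j,\beta_j)^\top$ are independent $N(\bar b,G)$.

Let $X_j$ have rows $(r_{ji},1)$, and let the columns of $U_j$ be an orthonormal basis of its column space. Put $A_j=U_j^\top X_j$, $y_j=U_j^\top s_j$ and $\mu_j=A_jb_j$. This is model (1) with $p\le2$ and $k\le3$. The loss is the total squared error of the fitted mean ratings, and $y$ corresponds to per-rater least squares (OLS). Raters with a single rating are allowed. With $g=0$, the proper case holds once six raters have designs of rank two (Appendix A).

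When the designs have rank two, the OLS estimate of $b_j$ has covariance $V_j=\sigma^2(X_j^\top X_j)^{-1}$. Any quadratic loss on the calibrators of a group, such as its held-out squared error, is then one matrix $Q$.

## 3 Results

### 3.1 Oracle inequality with group protection

**Theorem 1 (Price of partial pooling).** *CAPS has both of the following properties.*

*(a) For every $\theta\in\Theta$, and in particular on $\mathcal M\times\mathcal K$,*
$$
\mathbb E_\theta\|\hat\mu-\mu_\theta^*\|^2_{\Sigma_\theta}\le\kappa\sigma^4 .
\tag{3}
$$
*Consequently,*
$$
R_\theta(\hat\mu)\le R_\theta(\mu_\theta^*)+(p+2k+2g)\,\sigma^2 .
\tag{4}
$$

*(b) For every $\mu\in\mathbb R^n$ and $Q\in\mathcal Q$,*
$$
\mathbb E_\mu\|\hat\mu-\mu\|_Q^2+\mathbb E_\mu\|\hat\mu-y\|_Q^2\le\sigma^2\operatorname{tr}Q .
\tag{5}
$$

*For each $\varepsilon>0$, the estimator $\hat\mu_\varepsilon$ satisfies (3) with $\kappa+2\varepsilon|\theta|$ in place of $\kappa$, and (5) with the right side multiplied by $1+4\varepsilon\sigma^2$.*

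The proof (Appendix A) runs the Ornstein–Uhlenbeck process whose stationary law is the true law of the data. This process moves every candidate population toward the true one, means at rate 1 and covariances at rate 2. By convexity the candidates stay in $\Theta$, and their volume contracts at rate $\kappa$. This limits how fast the marginal density can grow, and integration by parts turns that limit into (3).

*Operational consequence:* in the model of §2.2 with rank-two designs, the oracle improves on rater $j$'s OLS error matrix by $D_j=V_j(G+V_j)^{-1}V_j$. Let $E_j$ be the excess error matrix of $\hat b_j=A_j^{-1}\hat\mu_j$ over the oracle, and set
$$
\ell_j=\max_{c\ne0}\frac{c^\top E_jc}{c^\top D_jc}.
$$
This is the largest fraction of the oracle's gain that rater $j$ forgoes, whether on the slope, the offset or a prediction at any reward value. The $j$th block of $\Sigma_\theta$ is $A_j(G+V_j)A_j^\top$, so (3) reads $\sum_j\operatorname{tr}(D_j^{-1}E_j)\le\kappa$. Therefore
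$$
\sum_{j=1}^J\ell_j\le 8+2g .
$$
However large or unbalanced the corpus is, learning the population costs at most eight raters' worth of gain. Each protected group costs at most two more.

The theorem of Raj (2026) concerns scalar slopes with population variance $\tau^2$, a known population mean and known sampling variances $V_j$. There $\kappa=2$, and (3) bounds the average excess squared error by
$$
\frac2J\max_j\frac{V_j^2}{\tau^2+V_j},
$$
with no auxiliary raters and no restriction on the $V_j$. If $V_j\le M\tau^2$, it also bounds the ratio of precision-weighted risks by $1+2M/J$. With equal variances the weighted and unweighted ratios coincide, and $2M$ replaces the earlier constant $\tfrac{64}{3}(1+M)^2$.

### 3.2 Sharpness of the constants

Take any base model on $\mathbb R^d$, $d\ge2$, in which the means form a linear space $\mathcal M_0$ of dimension $p$ and the covariances form a convex cone $\mathcal K_0$ of dimension $k$. The base design may be unbalanced or crossed. Observe $J$ independent blocks from this model with a common $(m,K)$. For $j\le g$, let $Q_j$ be the projection onto the first two coordinates of block $j$.

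**Theorem 2 (Matching lower bound).** *With the infimum taken over all estimators that protect the cone generated by $Q_1,\dots,Q_g$,*
$$
\lim_{J\to\infty}\ \inf_{\hat\mu}\ \sup_{\theta\in\mathcal M_0\times\mathcal K_0}\bigl\{R_\theta(\hat\mu)-R_\theta(\mu^*_\theta)\bigr\}=(p+2k+2g)\,\sigma^2 .
$$

The proof is in Appendix B. Every triple $(p,k,g)$ occurs for large $d$, so (4) is the exact worst case over models. With $d=2$, the theorem shows that $8+2g$ is sharp for affine rater calibration itself.

### 3.3 Held-out log-likelihood

Let $y'=B\mu+\sigma\xi'$ be held-out data with independent standard Gaussian noise $\xi'$, where $B^\top B\preceq\gamma I$. For raters, this says that each held-out design satisfies $X_j'^\top X_j'\preceq\gamma X_j^\top X_j$. Let $\hat p_\varepsilon(y'\mid y)$ be the posterior predictive density under $\pi_\varepsilon$.

**Theorem 3 (Held-out log-loss).** *For every $\theta\in\Theta$ and $\varepsilon>0$,*
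$$
\mathbb E_\theta\log\frac{p_\theta(y'\mid y)}{\hat p_\varepsilon(y'\mid y)}\le\frac\kappa2\log(1+\gamma)+\varepsilon|\theta| .
$$
*In the proper case this also holds at $\varepsilon=0$.*

The proof is in Appendix C. For $\kappa=8$ and $\gamma=1/4$, the joint excess log-loss over the whole held-out corpus is below 0.9 nats. By data processing, the bound also applies to ordinal categories or pairwise preferences derived from the held-out ratings by a known rule.

### 3.4 Unknown noise level

**Theorem 4.** *Suppose $\sigma$ is unknown and $S\sim\sigma^2\chi^2_\nu$, $\nu\ge1$, is observed independently of $(\mu,y)$. There is an estimator based on $(y,S)$ that, for every $\sigma>0$, satisfies (5) and has excess risk at most*
$$
\Bigl(p+2k+2g+2+\frac{2n}{\nu+2}\Bigr)\sigma^2\qquad\text{on }\mathcal M\times\mathcal K .
$$

The proof is in Appendix D. In §2.2, take $S$ to be the pooled within-rater residual sum of squares. If every rater gives at least six ratings, as in the PRISM cohort of Raj (2026), then $n\le2J$ and $\nu\ge4J$. The total excess risk is then below $(11+2g)\sigma^2$.

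### 3.5 Failure cases for plug-in rules

A plug-in rule substitutes a point estimate of the population into the oracle. One unusual rater is enough to break the standard choices.

**Proposition 1.** *Measure excess risk by precision-weighted squared error, that is, by (2) in units of $\sigma^2$.*

*(i) Consider scalar slopes with $V_2=\dots=V_J=1$. Estimate $\tau^2$ by the truncated moment rule of PEBS, the positive part of the sample variance of the OLS slopes minus $J^{-1}\sum_jV_j$. As $V_1\to\infty$, the lower limit of the excess risk is at least $0.68\,(J-2)\,\tau^4/(1+\tau^2)$.*

*(ii) Consider affine calibrators with known mean zero, so that maximum likelihood and restricted maximum likelihood (REML) coincide. Let the true covariance be $G=I_2$, with $V_1=\delta I_2$ and $V_2=\dots=V_J=I_2$. Maximize the likelihood over all $G\succeq0$. As $\delta\to0$, the lower limit of the excess risk is at least $\frac12\bigl(J-1-\sqrt{6(J-1)}\bigr)$.*

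The proof is in Appendix E. With the mean known, Theorem 1 gives the bounds 2 and 6 in these two examples.

## 4 Discussion

**Efficiency and safety.** Empirical Bayes rules shrink noisy estimates most, while the classical minimax rules for unequal variances shrink them least. Morris & Lysy (2012) regard this reversal as a reason to abandon fixed-effect minimaxity. Theorem 1 shows that the two goals are compatible in every model of the form (1), at the cost of one extra variance parameter per loss.

**Pluralism at the group scale.** Individual protection for everyone rules out pooling, because an individually protected affine calibrator must equal its OLS fit (Appendix B). Groups can be protected cheaply, and they may overlap. Only the dimension of the span of their loss matrices is charged, so all nonnegative combinations of protected losses come free. Inequality (5) also gives an audit that needs no ground truth. The observed movement $\|\hat\mu-y\|_Q^2$ of a protected group is, in expectation, a lower bound on that group's gain over OLS.

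## 5 Limitations

**Distributional scope.** The oracle bounds assume Gaussian effects. Protection allows arbitrary effects but assumes Gaussian noise and groups fixed in advance. It compares each group with its own OLS fits, rather than with the pooled calibrator. All guarantees are in expectation. Ordinal calibration data are not covered.

**Optimality and computation.** Theorem 2 is a worst-case statement, and a particular small design may allow a smaller excess risk. Flat hyperpriors can give inadmissible rules (Berger & Strawderman, 1996). CAPS requires integration over the variance parameters, whereas PEBS has a closed form. The designs in Proposition 1 are extreme. We report no experiments.

## A Proof of Theorem 1 (price of partial pooling)

The proof has five steps: (i) regularity of the marginal density, (ii) a contraction inequality for the prior, (iii) the oracle bound, (iv) protection, and (v) the limit $\varepsilon\to0$. The volume comparison in Step 2 is in the spirit of Blum & Kalai (1999). Step 4 uses the superharmonicity argument of Stein (1981).

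Fix $\varepsilon>0$ and write $f=f_\varepsilon$. The prior is normalizable because $\operatorname{tr}K\ge\|K\|_F$ for $K\succeq0$. Throughout the appendices, $\zeta$ is a standard Gaussian vector independent of everything else.

**Step 1: Regularity.** The density $f$ is the convolution of a probability measure with $N(0,\sigma^2I)$. It is therefore positive and smooth, with bounded derivatives of every order. The inequality $\|y-\mu\|^2\le2\|y\|^2+2\|\mu\|^2$ gives $f(y)\ge ce^{-\|y\|^2/\sigma^2}$ for some $c>0$. Under the posterior, Jensen's inequality gives
$$
\exp\frac{\mathbb E[\|\mu-y\|^2\mid y]}{2\sigma^2}
\le\mathbb E\bigl[e^{\|\mu-y\|^2/(2\sigma^2)}\mid y\bigr]
=\frac{(2\pi\sigma^2)^{-n/2}}{f(y)} .
$$
Hence $\mathbb E[\|\mu-y\|^2\mid y]=O(1+\|y\|^2)$. Since
$$
\sigma^2\nabla\log f=\mathbb E[\mu-y\mid y],\qquad
\sigma^4\nabla^2\log f=\operatorname{Cov}(\mu\mid y)-\sigma^2I,
$$
both derivatives grow at most polynomially. This justifies each Gaussian integration by parts below.

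**Step 2: Contraction of the prior.** Fix $\theta_0=(m_0,K_0)\in\Theta$. For $0<a\le1$ define
$$
T_a(m,K)=\bigl(am+(1-a)m_0,\ a^2K+(1-a^2)K_0\bigr).
$$
Both factors of $\Theta$ are convex, so $T_a\Theta\subset\Theta$. On the affine hull, $T_a$ is injective with Jacobian $a^p(a^2)^{\dim(\mathcal K+\mathcal Q)}=a^\kappa$. Moreover $|T_a\theta|\le|\theta|+(1-a^2)|\theta_0|$, so
$$
e^{-\varepsilon|\theta|}\le e^{\varepsilon(1-a^2)|\theta_0|}\,e^{-\varepsilon|T_a\theta|}.
$$
Change variables and enlarge the domain of integration from $T_a\Theta$ to $\Theta$. For every measurable $F\ge0$ this gives
$$
\int F(T_a\theta)\,\pi_\varepsilon(d\theta)\le\Lambda(a)\int F\,d\pi_\varepsilon,
\qquad \Lambda(a)=a^{-\kappa}e^{\varepsilon(1-a^2)|\theta_0|}.
\tag{6}
$$

**Step 3: The oracle bound.** Write $\Sigma_0=\Sigma_{\theta_0}$. If $y\sim p_\theta$, then comparing means and covariances shows that
$$
m_0+a(y-m_0)+\sqrt{1-a^2}\,\Sigma_0^{1/2}\zeta\ \sim\ p_{T_a\theta}.
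$$
Put $z=\Sigma_0^{-1/2}(y-m_0)$. When $y\sim f$, let $h$ be the density of $z$, and let $h_a$ be the density of $az+\sqrt{1-a^2}\,\zeta$. Applying (6) to $F(\theta)=p_\theta(y)$ for each $y$ gives $h_a\le\Lambda(a)h$ everywhere.

Now set $a=e^{-t}$. We have $h_a(x)=a^{-n}\,\mathbb E\,h\bigl((x-\sqrt{1-a^2}\,\zeta)/a\bigr)$, and $h$ has bounded derivatives. Taylor expansion at $t=0$ gives
$$
h_a(x)=h(x)+t\{nh(x)+x^\top\nabla h(x)+\Delta h(x)\}+o(t).
$$
Also $\Lambda(a)=1+t\kappa_\varepsilon+o(t)$, where $\kappa_\varepsilon=\kappa+2\varepsilon|\theta_0|$. Letting $t\downarrow0$ yields
$$
nh+x^\top\nabla h+\Delta h\le\kappa_\varepsilon h .
$$
Define $v(x)=\nabla\log h(x)+x$. The left side equals $\operatorname{div}(hv)=h\{\operatorname{div}v+v^\top(v-x)\}$. Thus, for every $x$,
$$
\|v(x)\|^2+\operatorname{div}v(x)-x^\top v(x)\le\kappa_\varepsilon .
$$
Under $\theta_0$ we have $z\sim N(0,I)$, so $\mathbb E_{\theta_0}[\operatorname{div}v(z)-z^\top v(z)]=0$. Hence $\mathbb E_{\theta_0}\|v(z)\|^2\le\kappa_\varepsilon$. In the original coordinates this is
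$$
\mathbb E_{\theta_0}\bigl\|\nabla\log f(y)+\Sigma_0^{-1}(y-m_0)\bigr\|^2_{\Sigma_0}\le\kappa+2\varepsilon|\theta_0| .
\tag{7}
$$
The vector inside the norm is $(\hat\mu_\varepsilon-\mu^*_{\theta_0})/\sigma^2$. This proves the stated version of (3) for $\hat\mu_\varepsilon$.

**Step 4: Protection.** Fix $Q\in\mathcal Q$ and $t>0$. The translation $(m,K)\mapsto(m,K+tQ)$ maps $\Theta$ into itself, preserves volume, and increases $|\theta|$ by $t\operatorname{tr}Q$. As in Step 2,
$$
\mathbb E f\bigl(y+\sqrt t\,Q^{1/2}\zeta\bigr)=\int p_{(m,K+tQ)}(y)\,\pi_\varepsilon(d\theta)\le e^{\varepsilon t\operatorname{tr}Q}f(y).
$$
Letting $t\downarrow0$ gives
$$
\operatorname{tr}(Q\nabla^2f)\le2\varepsilon\operatorname{tr}(Q)\,f .
\tag{8}
$$
For fixed $\mu$, integration by parts gives
$$
\mathbb E_\mu\|y+\sigma^2\nabla\log f-\mu\|_Q^2
=\sigma^2\operatorname{tr}Q+\sigma^4\,\mathbb E_\mu\Bigl[\frac{2\operatorname{tr}(Q\nabla^2f)}{f}-\|\nabla\log f\|_Q^2\Bigr].
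\tag{9}
$$
Combining (8) and (9),
$$
\mathbb E_\mu\|\hat\mu_\varepsilon-\mu\|_Q^2+\mathbb E_\mu\|\hat\mu_\varepsilon-y\|_Q^2\le(1+4\varepsilon\sigma^2)\,\sigma^2\operatorname{tr}Q .
$$

**Step 5: Passage to the limit.** Apply (7) at any one $\theta_0$. It shows that $\{\hat\mu_\varepsilon:\varepsilon\le1\}$ is bounded in $L^2$ on every ball. A diagonal argument gives a sequence $\varepsilon\to0$ along which $\hat\mu_\varepsilon$ converges weakly on every ball.

Let $\hat\mu$ be any such limit. Restricted to a ball, the left sides of (3) and (5) are continuous convex functionals on $L^2$, hence weakly lower semicontinuous. Pass to the limit on each ball and then let the radius grow. This proves (3) for every $\theta$, and (5) for every $\mu$ and $Q$. Finally, (4) follows from (2), (3) and $\Sigma_\theta\succeq\sigma^2I$. ∎

**The proper case.** Suppose the flat-prior marginal is finite for every $y$. The posterior of $\mu$ then has an everywhere finite Laplace transform, so its first absolute moment is finite and locally bounded in $y$. Since $e^{-\varepsilon|\theta|}\uparrow1$, dominated convergence shows that $\hat\mu_\varepsilon$ converges pointwise and locally boundedly to the flat-prior posterior mean.

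To verify the claim in §2.2, suppose six raters have rank-two designs. Every rater's density is bounded uniformly in $(\bar b,G)$. The densities of five of the six are each at most a constant times $\det(I+G)^{-1/2}$, and the sixth integrates over $\bar b$ to a constant. In terms of the eigenvalues of $G$, the marginal is therefore at most a constant times
$$
\int_0^\infty\!\!\int_0^\infty\frac{|\lambda_1-\lambda_2|}{(1+\lambda_1)^{5/2}(1+\lambda_2)^{5/2}}\,d\lambda_1\,d\lambda_2<\infty .
$$

## B Proof of Theorem 2 (matching lower bound)

Theorem 1 gives the upper bound. For the lower bound, rescale to $\sigma=1$ and fix an estimator $\hat\mu$ that protects $Q_1,\dots,Q_g$. We bound its average excess risk under a prior, separately on the protected blocks and on the rest.

**Step 1: A local prior.** Let $e_1,\dots,e_p$ be an orthonormal basis of $\mathcal M_0$. Let $H_{p+1},\dots,H_{p+k}$ be a Frobenius-orthonormal basis of the span of $\mathcal K_0$. Write
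$$
m=J^{-1/2}\sum_{i\le p}t_ie_i,\qquad K=J^{-1/2}\sum_{i>p}t_iH_i,\qquad\Omega=(I+K)^{-1}.
$$
The permitted $t\in\mathbb R^{p+k}$ form a cone with nonempty interior that does not depend on $J$. Fix $\eta>0$. Take a density $\lambda$ that is the square of a smooth function with compact support inside this cone. After a dilation, $\int\|\nabla\lambda\|^2/\lambda\le\eta$.

Below, $\mathbb E$ includes averaging over $t\sim\lambda$. On the support of $\lambda$, $m\to0$ and $\Omega\to I$ uniformly as $J\to\infty$. If $p+k=0$, no prior is needed and Step 3 is omitted.

**Step 2: Protected blocks.** We use the theorem of Stein (1956) that, for $x\sim N(\vartheta,I_2)$, the estimator $x$ is admissible under squared error.

Fix $j\le g$, and fix the coordinates of $\mu$ outside the range of $Q_j$. By the parallelogram law and protection,
$$
\mathbb E_\mu\bigl\|\tfrac12(\hat\mu+y)-\mu\bigr\|^2_{Q_j}\le2-\tfrac14\,\mathbb E_\mu\|\hat\mu-y\|^2_{Q_j}.
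$$
Taking the conditional expectation given $Q_jy$ produces an estimator of a bivariate normal mean with no larger risk. Admissibility therefore forces $Q_j\hat\mu=Q_jy$ almost everywhere.

Since $y_j-\mu_j^*=\Omega(y_j-m)$ has covariance $\Omega$, block $j$ contributes at least $\mathbb E(\Omega_{11}+\Omega_{22})=2-o(1)$ to (2).

**Step 3: Remaining blocks.** We use a van Trees argument (Gill & Levit, 1995) with a target that depends on the data. Define vectors $W_i(y)$ that vanish on blocks $j\le g$ and, on blocks $j>g$, equal
$$
J^{-1/2}e_i\quad(i\le p),\qquad 2J^{-1/2}H_iy_j\quad(i>p).
$$
Let $Z_i=\partial_{t_i}\log\{\lambda(t)p_t(y)\}$ be the joint scores.

We first bound $\mathbb E\|\sum_iZ_iW_i\|^2=\mathbb E[Z^\top\Gamma Z]$, where $\Gamma$ is the Gram matrix of the $W_i$. Given $t$, the entries of $\Gamma$ are averages of independent polynomials of degree at most two in Gaussian vectors. Hence $\Gamma\to D=\operatorname{diag}(I_p,4I_k)$ in $L^2$, uniformly on the support of $\lambda$. The likelihood parts of the scores are
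$$
J^{-1/2}\sum_je_i^\top\Omega(y_j-m),\qquad
\tfrac12J^{-1/2}\sum_j\bigl\{(y_j-m)^\top\Omega H_i\Omega(y_j-m)-\operatorname{tr}(\Omega H_i)\bigr\}.
$$
Given $t$, they are centered and have uniformly bounded fourth moments. Their variances tend uniformly to $1$ and $\tfrac12$ respectively.

By conditional Cauchy–Schwarz, replacing $\Gamma$ by $D$ changes $\mathbb E[Z^\top\Gamma Z]$ by at most $o(1)\,\mathbb E(1+\|\nabla\log\lambda\|^2)=o(1)$. Therefore
$$
\mathbb E\Bigl\|\sum_iZ_iW_i\Bigr\|^2\le p+2k+4\eta+o(1).
\tag{10}
$$

We may assume that the average excess risk is finite. Neither $\hat\mu$ nor $W_i$ depends on $t$. Integrating by parts in $t$ for each fixed $y$ gives
$$
\mathbb E\Bigl\langle\hat\mu-\mu^*,\sum_iZ_iW_i\Bigr\rangle=\sum_i\mathbb E\langle\partial_{t_i}\mu^*,W_i\rangle .
$$
On block $j$, the derivative $\partial_{t_i}\mu^*$ is $J^{-1/2}\Omega e_i$ for $i\le p$, and $J^{-1/2}\Omega H_i\Omega(y_j-m)$ for $i>p$. The right side is thus
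$$
\frac{J-g}{J}\,\mathbb E\Bigl[\sum_{i\le p}e_i^\top\Omega e_i+2\sum_{i>p}\operatorname{tr}(H_i\Omega H_i)\Bigr]=p+2k+o(1).
$$
By Cauchy–Schwarz and (10), the blocks $j>g$ contribute at least
$$
\frac{(p+2k)^2}{p+2k+4\eta}-o(1)
$$
to (2). None of the error terms depends on $\hat\mu$. Add the contribution from Step 2, let $J\to\infty$, and then let $\eta\to0$. ∎

## C Proof of Theorem 3 (held-out log-loss)

As in George et al. (2006), we compare marginal distributions at two noise levels. Fix $\theta_0=(m_0,K_0)$. Let $P_s=N(m_0,K_0+sI)$, and let $F_s$ be the $\pi_\varepsilon$-mixture of the laws $N(m,K+sI)$. Put $\rho(s)=\mathrm{KL}(P_s\|F_s)$. This is finite by the density lower bound in Step 1 of Appendix A. Set $a=(1+\gamma)^{-1/2}$.

**Step 1: Reduction to a lower noise level.** Let $A$ be the matrix that stacks $I$ on $B$. Then $a^2AA^\top\preceq I$. From $\bar y=\mu+a\sigma\xi$, form
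$$
A\bar y+\sigma(I-a^2AA^\top)^{1/2}\zeta .
$$
Given $\mu$, this has the law of $(y,y')$. By data processing, the divergence between the true and mixture laws of $(y,y')$ is at most $\rho(a^2\sigma^2)$. By the chain rule, the excess log-loss is at most $\rho(a^2\sigma^2)-\rho(\sigma^2)$.

**Step 2: Contraction.** Consider the random map
$$
y\mapsto m_0+a(y-m_0)+\sqrt{1-a^2}\,K_0^{1/2}\zeta .
$$
It sends the law with parameter $\theta$ and noise variance $\sigma^2$ to the law with parameter $T_a\theta$ and noise variance $a^2\sigma^2$. So it sends $P_{\sigma^2}$ to $P_{a^2\sigma^2}$. By (6), it sends $F_{\sigma^2}$ to a measure bounded by $\Lambda(a)F_{a^2\sigma^2}$. Data processing gives
$$
\rho(a^2\sigma^2)-\rho(\sigma^2)\le\log\Lambda(a)\le\frac\kappa2\log(1+\gamma)+\varepsilon|\theta_0| .
$$

In the proper case the predictive densities converge pointwise as $\varepsilon\to0$. Write the divergence between densities $u$ and $w$ as the integral of $u\log(u/w)-u+w\ge0$. Fatou's lemma then gives the claim at $\varepsilon=0$. ∎

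## D Proof of Theorem 4 (unknown noise level)

**Step 1: A correction that does not depend on $\sigma$.** Replace $\mathcal Q$ by $\mathcal Q+\{sI:s\ge0\}$. The new value $\kappa'$ of $\kappa$ is at most $p+2k+2g+2$. Construct $f_\varepsilon$ as in Algorithm 1 with nominal noise variance $\varepsilon$, and put $u_\varepsilon=-\nabla\log f_\varepsilon$.

Let the true parameters be $(m,K,\sigma)$, and put $\Sigma=\sigma^2I+K$. Once $\varepsilon\le\sigma^2$, the law of $y$ belongs to the nominal model, with parameter $(m,K+(\sigma^2-\varepsilon)I)$. Hence (7) gives
$$
\mathbb E\|u_\varepsilon-\Sigma^{-1}(y-m)\|_\Sigma^2\le\kappa'+2\varepsilon\bigl(\|m\|+\operatorname{tr}K+n\sigma^2\bigr).
$$
Inequality (8) does not involve the noise level, and identity (9) holds for $f_\varepsilon$ at the true $\sigma$. The argument of Step 5 in Appendix A now yields a single weak limit $u$. For every $\sigma$, the rule $y-\sigma^2u(y)$ satisfies (5), and satisfies (3) with $\kappa'$ in place of $\kappa$.

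**Step 2: Estimating the scale.** Following James & Stein (1961), set $\tilde\mu=y-S\,u(y)/(\nu+2)$. The variable $S/\{(\nu+2)\sigma^2\}$ is independent of $(\mu,y)$. Its first and second moments both equal $w=\nu/(\nu+2)$. Expanding squares gives, for every $Q\succeq0$,
$$
\mathbb E_\mu\|\tilde\mu-\mu\|_Q^2=w\,\mathbb E_\mu\|y-\sigma^2u-\mu\|_Q^2+(1-w)\,\sigma^2\operatorname{tr}Q,
$$
and $\mathbb E_\mu\|\tilde\mu-y\|_Q^2=w\,\mathbb E_\mu\|\sigma^2u\|_Q^2$. Adding these for $Q\in\mathcal Q$ proves (5). Taking $Q=I$ in the first identity and averaging over $\mu$ bounds the excess risk by $\{\kappa'+2n/(\nu+2)\}\sigma^2$. ∎

## E Proof of Proposition 1 (plug-in rules)

**Part (i).** By translation, take the population mean to be zero. Write the first OLS slope as $\hat\alpha_1=(\tau^2+V_1)^{1/2}z$, where $z$ is standard normal and independent of the other slopes. As $V_1\to\infty$, the untruncated moment estimate divided by $V_1$ tends to $(z^2-1)/J$.

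On the event $|z|<1$, which has probability above $0.68$, the truncated estimate is eventually zero. All raters then receive a common slope $c$, whether the population mean is known or estimated. For $j\ge2$ the oracle returns $\omega\hat\alpha_j$, where $\omega=\tau^2/(1+\tau^2)$. Moreover,
$$
\mathbb E\min_c\sum_{j\ge2}(c-\omega\hat\alpha_j)^2=(J-2)\,\frac{\tau^4}{1+\tau^2}.
$$
Independence, Fatou's lemma and (2) give the claim.

**Part (ii).** Denote the OLS fits by $x_j$. Write $x_1=\sqrt{1+\delta}\,z$ with $z\sim N(0,I_2)$, while $x_j\sim N(0,2I_2)$ for $j\ge2$. Up to a constant, the log-likelihood is
$$
L(G)=-\tfrac12\sum_j\bigl\{\log\det(G+V_j)+x_j^\top(G+V_j)^{-1}x_j\bigr\}.
$$
For each realization, $L(x_1x_1^\top)\ge\tfrac12\log(1/\delta)-O(1)$ as $\delta\to0$. For every $G\succeq0$, the terms with $j\ge2$ contribute at most zero, so $L(G)\le-\log\{\lambda_{\min}(G)+\delta\}$. Any maximizer $\hat G$ therefore satisfies $\lambda_{\min}(\hat G)\to0$.

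Let $e$ be a unit eigenvector for this eigenvalue. For $j\ge2$, the component along $e$ of the plug-in estimate $\hat G(\hat G+I)^{-1}x_j$ tends to zero. The oracle's component is $e^\top x_j/2$. The lower limit of the total squared distance to the oracle is thus at least $\tfrac12\lambda_{\min}(W)$, where $W=\tfrac12\sum_{j\ge2}x_jx_j^\top$.

The matrix $W$ is a standard $2\times2$ Wishart matrix with $J-1$ degrees of freedom, so $\mathbb E\|W-(J-1)I\|_F^2=6(J-1)$. Hence $\mathbb E\lambda_{\min}(W)\ge J-1-\sqrt{6(J-1)}$. Fatou's lemma and (2) complete the proof. ∎
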